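\documentclass[noshowpacs,amsmath,amssymb,onecolumn]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Spurious retrieval in the {\em relativistic} Hopfield network:\\ a sharp lower bound at low load and low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relativistic Hopfield network contains repulsive many-body terms, which are credited with unlearning spurious states. The evidence offered is its retrieval frequency: the probability that the dynamics, started at random, ends in a pure state. We determine how far this mechanism can go. We consider Glauber dynamics at fixed positive noise in the ordered phase, with $N$ neurons and a large number $P\le N^\gamma$ of patterns, where $\gamma>0$ is small. The cost function is $-NF(\mathbf m^2)$, with $F$ smooth, increasing and concave and $F(\mathbf m^2)$ convex in the Mattis overlaps $\mathbf m$. This class contains the classical and the relativistic networks. We prove that the failure probability has exact order $(\ln P)^4/P^2$ when the three-pattern mixtures are linearly stable, and is at most $P^{-3+\zeta}$, for any given $\zeta>0$, when they are linearly unstable.
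\newline
Hence, once the retrieval overlap exceeds $0.9711\ldots$, no network in the class beats the classical one by more than a constant factor. For overlaps between $0.955$ and $0.971$, the relativistic network fails at least $P^{1-\zeta}$ times {\em more} often than the classical network with the same overlap. Concavity cannot be dropped: for any overlap in $(0,1)$ we construct a purely attractive polynomial cost function whose failure probability vanishes as $N\to\infty$ for every fixed $P$.
\end{abstract}

\maketitle

\section{Introduction: how much do repulsive terms unlearn?}

Hebbian storage \cite{Hopfield} creates, along with the intended memories, many spurious attractors, and their removal has been a goal of the theory since its early days \cite{HFP}. Barra, Beccaria and Fachechi \cite{BBF} proposed the relativistic cost function $-N\sqrt{1+\mm^2}$, whose expansion in the Mattis overlaps has alternating signs, and reported from simulations that it prunes spurious states. Agliari, Barra and Notarnicola \cite{ABN} studied its free energy by interpolation. They summarize its skills by comparing the {\em retrieval frequencies} of the relativistic and classical networks as functions of the noise, for $N=400$ and $P=3$ (their Fig.~1c). Later work treats the equilibrium theory at high storage \cite{AABF} and with correlated patterns \cite{AFM}.
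\newline
For the classical network, Amit, Gutfreund and Sompolinsky \cite{AGS} found that mixtures of three patterns become stable below the noise level $0.46$. Gayrard \cite{Gayrard} constructed large families of mixed local minima, and Koml\'os and Paturi \cite{KP} proved convergence from initial states close to a pattern. These results do not say how often a random start is trapped. The closest work on that question is by Coolen \cite{Coolen} and by Viana and Coolen \cite{VC}, who obtained the sizes of the attraction domains numerically, at zero noise and for $P\le18$.
\newline
Here we find the order of the failure probability for large $P$, at low load and at low but positive noise, for a class of networks containing both models. A mixture captures the dynamics when three overlaps leave the paramagnetic state almost tied. The probability of a close enough tie is of order $(\ln P)^4/P^2$, and repulsive terms cannot change this order as long as the mixture is stable.

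The rest of this section fixes the setting. In Sec.~\ref{sec:2} we analyze the competition among the overlaps, and in Sec.~\ref{sec:3} we derive the matching bounds (Theorem~\ref{main}) and compare the two networks (Corollary~\ref{compare}). Sec.~\ref{sec:4} contains the attractive example (Theorem~\ref{example}) and Sec.~\ref{sec:5} our conclusions. Two technical proofs are given in the appendices.

\subsection{Radial Hopfield networks in brief}

We take $N$ neurons $\sigma_i=\pm1$ and $P$ patterns with independent, uniformly distributed entries $\xi_i^\mu=\pm1$. We write $\bxi_i=(\xi_i^1,\dots,\xi_i^P)$, and $\mm=N^{-1}\sum_i\bxi_i\sigma_i$ is the vector of Mattis overlaps.

\begin{Definition}
A radial network is given by a smooth function $F$ on $[0,\infty)$ and an inverse noise $\beta\in(0,\infty)$. Its cost function and its {\em gain} are
\be
H_N(\boldsymbol\sigma|\bxi):=-NF(\mm^2),\qquad b(r):=2\beta F'(r^2).
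\ee
We always assume $b>0$ and $\lambda:=b(0)-1>0$, so that the paramagnetic state is unstable. The network is {\em saturating} if $b(r)$ is nonincreasing and $r\,b(r)$ is nondecreasing.
\end{Definition}

The first monotonicity condition says that the terms beyond the pairwise one are, taken together, repulsive. The second says that $F(\mm^2)$ is convex in $\mm$, the property behind the sub-additivity argument of \cite{ABN}. The classical network has $F(z)=z/2$ and $b\equiv\beta$. The relativistic one has $F(z)=\sqrt{1+z}$ and $b(r)=\beta/\sqrt{1+r^2}$. Both are saturating for $\beta>1$.

\subsection{Pure states and three-pattern mixtures}

In what follows $\bxi$ denotes a uniformly distributed vector of $\{\pm1\}^P$. We set
\be
\VV(\mm):=-\mm+\E\big[\bxi\tanh\big(b(|\mm|)\,\bxi\cdot\mm\big)\big].
\ee
For the relativistic gain, $\VV=0$ is the self-consistency equation of \cite{ABN}. For a unit vector $\uu$, the even moments of $\bxi\cdot\uu$ are at most the Gaussian ones. Hence, on $|\mm|\le2$ and uniformly in $P$, the first two derivatives of $\VV$ are bounded in operator norm and $\VV(\mm)=\lambda\mm+O(|\mm|^3)$.

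Put $p(z):=\cosh^{-2}z$ and $\psi(z):=(\tanh3z+\tanh z)/4$. Both $\tanh$ and $\psi$ are increasing and strictly concave on $[0,\infty)$, with slope one at the origin. So, for a saturating network, each of the equations
\be
M=\tanh\big(Mb(M)\big),\qquad M_3=\psi\big(M_3\,b(\sqrt3M_3)\big)
\ee
has exactly one positive solution. The right-hand side exceeds the left-hand side below that solution and is smaller above it.

\begin{Definition}
The {\em pure states} are the vectors $\pm M\mathbf e_\mu$, and $M$ is the {\em retrieval overlap}. The {\em mixtures} are the vectors $M_3(\pm\mathbf e_\mu\pm\mathbf e_\nu\pm\mathbf e_j)$ with distinct indices. We write $a:=M_3\,b(\sqrt3M_3)$.
\end{Definition}

For $z>0$, the difference $\psi(z)/z-p(z)$ has the sign of $\sinh5z+\sinh3z-8z\cosh3z$. For odd $j$, the coefficient of $z^j/j!$ in this function is $5^j+3^j-8j3^{j-1}$. It is zero for $j=1$, negative for $j=3$ and positive for $j\ge5$. There is therefore a unique positive root $a_*\approx0.9395$, and
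\be\label{astar}
p(z)>\psi(z)/z\quad\text{for }0<z<a_*,\qquad p(z)<\psi(z)/z\quad\text{for }z>a_*.
\ee
At a mixture, where $r=\sqrt3M_3$ and $b=a/\psi(a)$, the Jacobian of $\VV$ is symmetric. Its eigenvalues are
\be\label{eigen}
-1+b\,p(a),\qquad -1+b\,\frac{p(3a)+3p(a)}4,\qquad -1+(b+rb')\,\frac{3p(3a)+p(a)}4,
\ee
with multiplicities $2$, $P-3$ and $1$. The first is the largest, since $b'\le0$. Thus mixtures are linearly stable for $a>a_*$ and unstable for $a<a_*$. For constant gain this is the criterion of \cite{AGS}.

\subsection{The dynamical setting}

The initial configuration is uniformly distributed and independent of the patterns. At the rings of its own rate-one Poisson clock, each neuron is resampled from the Boltzmann measure $\propto e^{-\beta H_N}$ conditioned on the other neurons.

\begin{Definition}
Given a tolerance $\delta>0$, the {\em failure probability} at time $t$ is
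\be
\mathcal E_{N,P}(t):=\mathbb P\big(\mm(t)\text{ is farther than $\delta$ from every pure state}\big).
\ee
The probability is over the patterns, the initial state and the dynamics. The retrieval frequency is $1-\mathcal E_{N,P}(t)$.
\end{Definition}

We fix $\zeta\in(0,1)$ and put $\kappa:=\zeta/20$ and $\ell:=\ln P$. Positive constants $c,C$ may change from line to line. They may depend on $F,\beta,\delta,\zeta$, but not on $N$ or $P$.

\section{The competition among the Mattis overlaps}\label{sec:2}

For fixed $P$ and bounded times, the overlaps follow the flow $\dot\mm=\VV(\mm)$ as $N\to\infty$; see \cite{CR} for the classical case. A random start lies near an unstable zero of $\VV$ and our times are unbounded, so we need a quantitative version of this fact.

\begin{Definition}
An {\em $\varepsilon$-orbit} is an absolutely continuous path in $\{0<|\mm|\le2\}$ that starts in $\{|\mm|\le\varepsilon\}$ and satisfies $|\dot\mm-\VV(\mm)|\le\varepsilon|\mm|^3$ almost everywhere.
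\end{Definition}

\begin{Proposition}\label{reduction}
For every radial network there is $\gamma_0>0$ with the following property. Let $N$ be large, $P\le N^{\gamma_0}$, $\varepsilon=N^{-1/20}$ and $t_1=\frac2{5\lambda}\ln N$. The dynamics can be coupled with a standard Gaussian vector $\mathbf g\in\mathbb R^P$ so that, with probability at least $1-2N^{-1/100}$, the path $\mm(t)$ stays within $\varepsilon$ of an $\varepsilon$-orbit for all $t\in[t_1,N]$. This orbit starts at radius at least $1/N$, in a direction within $\varepsilon$ of $\mathbf g/|\mathbf g|$.
\end{Proposition}

The proof is in Appendix B. From now on we study a deterministic $\varepsilon$-orbit, and differential inequalities are meant almost everywhere. We use the variables
$$
r=|\mm|,\qquad \uu=\mm/r,\qquad y_\mu=u_\mu^2,\qquad \xx=b(r)\mm,\qquad \rho=|\xx|.
$$
Let $U$ be uniform on $[-1,1]$ and add a dummy coordinate $x_0=0$. Then
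$$
\E[\xi^\mu\tanh(\bxi\cdot\xx)]=x_\mu q_\mu,\qquad q_\mu:=\E\,p\Big(x_\mu U+\sum_{j\ne\mu}x_j\xi^j\Big).
$$
We have $p(z)=\int_0^\infty\hat p(\omega)\cos(\omega z)\,d\omega$ with $\hat p(\omega)=\omega/\sinh(\pi\omega/2)$. With $\sinc z=\sin z/z$, we also have
$$
\sinc\alpha_1\cos\alpha_2-\cos\alpha_1\sinc\alpha_2=(\alpha_1^2-\alpha_2^2)\int_0^1z^2\sinc(z\alpha_1)\sinc(z\alpha_2)\,dz .
$$
It follows that, for $\mu\neq\nu$,
\be\label{kernel}
q_\mu-q_\nu=(x_\mu^2-x_\nu^2)K_{\mu\nu},\qquad
K_{\mu\nu}:=\int_0^\infty\!\!\int_0^1\omega^2\hat p(\omega)\,z^2\sinc(\omega zx_\mu)\sinc(\omega zx_\nu)\prod_{j\ne\mu,\nu}\cos(\omega x_j)\,dz\,d\omega .
\ee
Write $K_\mu:=K_{\mu0}$. The functions $\cos\sqrt z$ and $\sinc\sqrt z$ are Lipschitz and bounded by one on $[0,\infty)$, and $\int\omega^2\hat p=2$. Therefore
\be\label{Kbounds}
|K_{\mu\nu}|\le\tfrac23,\qquad |K_{\mu\nu}-\tfrac23|\le C\rho^2,\qquad |K_\mu-K_\nu|\le C\rho^2|y_\mu-y_\nu|,
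\ee
with absolute constants. When $K_{\mu\nu}>0$, the larger of the two overlaps gains on the smaller. The next lemma, proved in Appendix A, gives three situations where this happens. We put
$$
\Omega:=\max\Big\{\max_{\mu,\nu\le3}|y_\mu-y_\nu|,\ \max_{\nu\ge4}y_\nu\Big\}.
$$

\begin{Lemma}\label{positive}
Fix $\bar\rho>0$ and $a'\in(0,a_*)$. There are $\eta\in(0,1/10]$ and $c_0>0$, depending only on $\bar\rho$ and $a'$, such that for $\rho\le\bar\rho$ we have $K_{\mu\nu}\ge c_0$ in each of the following cases:
\begin{itemize}
\item[(i)] $y_j\le2\eta$ for all $j\ne\mu,\nu$ (here $\nu=0$ is allowed);
\item[(ii)] $1\le\mu\le3<\nu$ and $\Omega\le\eta$;
\item[(iii)] $\{\mu,\nu,j\}=\{1,2,3\}$, $|x_j|\le\min(|x_\mu|,|x_\nu|,a')$, and $y_i\le\eta$ for all $i\ge4$.
\end{itemize}
\end{Lemma}

Until Sec.~\ref{sec:4} we take $\bar\rho=\max_{r\le2}rb(r)$. We take $a'=(a+a_*)/2$ for a saturating network with $a<a_*$, and $a'=a_*/2$ otherwise.

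Introduce the clock $d\tau=2b\rho^2dt$, with $\tau=0$ at the start of the orbit, and denote $d/d\tau$ by a prime. By (\ref{kernel}),
\be\label{replicator}
y_\mu'=y_\mu\sum_{\nu\ne\mu}y_\nu(y_\mu-y_\nu)K_{\mu\nu}+e_\mu=y_\mu(K_\mu y_\mu-\Lambda)+e_\mu,\qquad \Lambda:=\sum_\nu K_\nu y_\nu^2,\qquad\sum_\mu|e_\mu|\le C\varepsilon .
\ee
In particular the ratio $w_\nu:=y_\nu/y_1$ satisfies, as long as $w_\nu\le1$,
\be\label{ratio}
w_\nu'=-K_{1\nu}\,y_1w_\nu(1-w_\nu)+O(\varepsilon/y_1).
\ee

\begin{Remark}\label{clock}
There is a constant $r_0>0$ such that $\dot r\ge\lambda r-Cr^3\ge\lambda r/2$ for $r\le r_0$. So the orbit reaches radius $r_0$ within a time $C\ln(1/r(0))$, during which $\tau$ advances by at most $C$. It never returns below $r_0$, and from then on $c\le d\tau/dt\le C$.
\end{Remark}

\begin{Lemma}\label{settle}
Let $\uu^*$ be $\mathbf e_1$ or $(\mathbf e_1+\mathbf e_2+\mathbf e_3)/\sqrt3$, up to the signs of the coordinates. Suppose that $f(r):=\uu^*\cdot\VV(r\uu^*)$ is positive on $(0,r^*)$ and negative on $(r^*,2]$. Let $\delta_1>0$.
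\begin{itemize}
\item[(a)] There are $\delta_2,T>0$, independent of $P$, such that, if $\varepsilon\le\delta_2$ and $|\uu-\uu^*|\le\delta_2$ throughout $[\tau-T,\tau]$, then $|\mm(\tau)-r^*\uu^*|\le\delta_1$.
\item[(b)] Let $\uu^*=\mathbf e_1$ and let $\varepsilon$ be small. An orbit that enters $\mathcal C:=\{y_1\ge\eta/2,\ w_\nu\le\eta\text{ for all }\nu\ge2\}$ is, after a bounded $\tau$-time and from then on, within $\delta_1$ of one of the points $\pm r^*\mathbf e_1$.
\end{itemize}
\end{Lemma}

\begin{proof}
In (a) we have $\dot r=f(r)+O(\delta_2)$. The function $f$ does not depend on $P$, and it is bounded away from zero on $[r_0,2]$ outside any neighbourhood of $r^*$. The claim follows from Remark~\ref{clock}.

For (b), on the larger set $\{y_1\ge\eta/4,\ w_\nu\le2\eta\text{ for all }\nu\ge2\}$, Lemma~\ref{positive}(i) gives $K_{1\nu}\ge c_0$. There, by (\ref{replicator}) and (\ref{ratio}),
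$$
y_1'\ge c(1-y_1)-C\varepsilon,\qquad w_\nu'\le-cw_\nu+C\varepsilon .
$$
So the orbit cannot leave $\mathcal C$, and $1-y_1$ falls exponentially fast to $O(\varepsilon)$. Now apply (a).
\end{proof}

We turn to the long first stage, during which all the $y_\mu$ are small. Label the patterns so that $y_1(0)\ge y_2(0)\ge\dots$, and set
$$
D_\nu:=\frac1{y_\nu}-\frac1{y_1},\qquad d_\nu:=D_\nu(0).
$$

\begin{Definition}
The initial direction is {\em regular} if:
\begin{itemize}
\item $\ell/(2P)\le y_1(0)\le20\ell/P$;
\item at most $P^{3\kappa}$ indices have $w_\nu(0)>1-\kappa$;
\item $d_2\ge P^{-2}$, $d_3\le P$ and $d_4\ge P^{4\kappa}$.
\end{itemize}
\end{Definition}

In Propositions \ref{race}, \ref{trap} and \ref{escape} we assume that the initial direction is regular, that $P$ is large, and that $\varepsilon\le P^{-A}$ for a large enough constant $A$. The key fact is that the gaps $D_\nu$ are conserved up to constant factors, although $y_1$ grows by a factor of order $P/\ell$.

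\begin{Proposition}\label{race}
The weight $y_1$ first reaches $\eta$ at a time $\tau_1\le CP/\ell$. On $[0,\tau_1]$, for every $\nu\ge2$,
\be\label{conserved}
c\min(d_\nu,P)\le\min(D_\nu,P)\le C\min(d_\nu,P).
\ee
In particular $y_\nu\le CP^{-4\kappa}$ there for all $\nu\ge4$.
\end{Proposition}

\begin{proof}
Let $B=\{\nu:w_\nu(0)\le1-\kappa\}$. Let $[0,\tau_1]$ be the maximal interval on which
\be\label{boot}
y_1\le\eta,\qquad w_\nu\le1\ \ (\nu\ge2),\qquad w_\nu\le1-\kappa/2\ \ (\nu\in B),\qquad\sum_{\nu\in B}y_\nu\ge\tfrac12 .
\ee
All four inequalities are strict at $\tau=0$. On this interval $y_1\ge1/P$, and all the kernels are at least $c_0$ by Lemma~\ref{positive}(i). Hence $\Lambda\ge0$ and
$$
y_1'\ge\tfrac14c_0\kappa\,y_1^2-C\varepsilon\ge c_1y_1^2
$$
for a constant $c_1>0$. Using $y_1$ as integration variable we get, for any $\theta>0$,
\be\label{integrals}
\tau_1\le\frac1{c_1y_1(0)},\qquad\int_0^{\tau_1}\min(y_1,\theta)^2d\tau\le\frac{2\theta}{c_1}.
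\ee
Where $D_\nu\le P$ we have $1/y_\nu\le2P$, and (\ref{replicator}) gives
$$
D_\nu'=\Lambda D_\nu+K_1-K_\nu+O(P^2\varepsilon).
$$
By (\ref{Kbounds}), $|K_1-K_\nu|\le Cy_1y_\nu D_\nu\le Cy_1^2D_\nu$. So $\hat D_\nu:=\min(D_\nu,P)$ obeys
\be\label{Dhat}
-Cy_1^2\hat D_\nu-CP^2\varepsilon\le\hat D_\nu'\le(\Lambda+Cy_1^2)\hat D_\nu+CP^2\varepsilon .
\ee
The accumulated error $O(P^3\varepsilon)$ is negligible compared with $\hat D_\nu(0)\ge P^{-2}$, and $\int y_1^2d\tau\le C$. This proves the lower bound in (\ref{conserved}).

Consequently $w_\nu<1$ for $\nu\ge2$, and $y_\nu\le1/D_\nu\le\theta:=CP^{-4\kappa}$ for $\nu\ge4$. The total weight outside $B$ is then at most $3\eta+P^{3\kappa}\theta<1/2$. By (\ref{ratio}), no $w_\nu$ increases by more than $CP^2\varepsilon$. The last three inequalities in (\ref{boot}) thus remain strict, so $y_1(\tau_1)=\eta$.

For the upper bound, by (\ref{Dhat}) it suffices to show that $\int_0^{\tau_1}\sum_\nu y_\nu^2\,d\tau\le C$. By (\ref{integrals}), the indices $\nu\le3$ contribute at most $C$, and the other indices outside $B$ at most $2P^{3\kappa}\theta/c_1\le C$. For $\nu\in B$ we have $\min(d_\nu,P)\ge\kappa/y_1(0)$, so the lower bound gives $y_\nu\le Cy_1(0)$. Hence $\sum_By_\nu^2\le Cy_1(0)$, and $B$ contributes at most $Cy_1(0)\tau_1\le C$.
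\end{proof}

\section{Order of magnitude of the failure probability}\label{sec:3}

In this section the network is saturating, so Lemma~\ref{settle} applies to both pure states and mixtures. We first show that a small gap $d_3$ leads to a mixture, if mixtures are stable.

\begin{Proposition}\label{trap}
Let $a>a_*$. There is a constant $d_->0$ such that, if $d_3\le d_-$, the orbit is within $\delta/2$ of a mixture for all $\tau\ge\tau_1+C$.
\end{Proposition}

\begin{proof}
The eigenvalues (\ref{eigen}) are negative and the second derivative of $\VV$ is bounded. So there is $\delta_1\le\delta/2$, independent of $P$, such that the orbit cannot leave the ball of radius $\delta_1$ around a mixture. It suffices to enter such a ball.

Since $y_1-y_\nu\le D_\nu$, Proposition~\ref{race} gives $\Omega(\tau_1)\le C(d_-+P^{-4\kappa})$. By (\ref{replicator}),
$$
(y_\mu-y_\nu)'=(y_\mu-y_\nu)(K_\mu y_\mu-\Lambda+y_\nu K_{\mu\nu})+O(\varepsilon),\qquad|y_\nu'|\le y_\nu+|e_\nu| .
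$$
Hence $\Omega'\le2\Omega+C\varepsilon$, and for any $T_1>0$
\be\label{omega}
\Omega\le Ce^{2T_1}(d_-+P^{-4\kappa})\qquad\text{on }[\tau_1,\tau_1+T_1].
\ee
Let $W=y_1+y_2+y_3$, so that $W(\tau_1)\ge\eta$. While $W\ge\eta$ and $\Omega\le\eta/10$, we have $y_\mu-y_\nu\ge\eta/10$ for $\mu\le3<\nu$. Lemma~\ref{positive}(ii) then gives
$$
W'=\sum_{\mu\le3<\nu}y_\mu y_\nu(y_\mu-y_\nu)K_{\mu\nu}+O(\varepsilon)\ge c(1-W)-C\varepsilon .
$$
Thus, while $\Omega\le\eta/10$, we have $W\ge\eta$ and $1-W\le e^{-c(\tau-\tau_1)}+C\varepsilon$.

Take $\delta_2$ and $T$ from Lemma~\ref{settle}(a). Choose first $T_1$ large, and then $d_-$ small and $P$ large in (\ref{omega}). Then $\uu$ is within $\delta_2$ of the direction of one mixture throughout $[\tau_1+T_1-T,\tau_1+T_1]$, and the lemma puts the orbit in the required ball.
\end{proof}

In the opposite direction, two leading overlaps separate before a distant third one can join them. The same holds for three leaders if mixtures are unstable.

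\begin{Proposition}\label{escape}
There is a constant $d_+\ge2$ such that the orbit is within $\delta/2$ of a pure state for all $\tau\ge\tau_1+C\ell$, in each of the following cases:
\begin{itemize}
\item[(I)] $d_3\ge d_+$ and $d_2\ge d_3^{-2}$;
\item[(II)] $a<a_*$.
\end{itemize}
\end{Proposition}

\begin{proof}
Put $k=2$, $\Delta=d_3$ in case (I), and $k=3$, $\Delta=P^{4\kappa}$ in case (II). Then $\Delta\le P$, and $\Delta$ can be assumed as large as we wish. Let $w=\max_{2\le\nu\le k}w_\nu$. Since $1/w_\nu=1+y_1D_\nu$, Proposition~\ref{race} gives, at time $\tau_1$,
\be\label{start}
\max_{\nu>k}y_\nu\le C/\Delta,\qquad1-w\ge c\min(d_2,1)\ge c\Delta^{-C}.
\ee
Let $J=[\tau_1,\tau_1+C_1\ln\Delta]$, where the constant $C_1$ is fixed in Step 3.

{\em Step 1: the other overlaps stay small.} Let $Y=\sum_{\nu>k}y_\nu$. We have $Y(\tau_1)\ge1/2$ and $Y'\ge-Y-C\varepsilon$, so $Y\ge P^{-C_1}/4$ on $J$ if $A$ is large. For $\nu>k$, the fractions $z_\nu=y_\nu/Y$ satisfy
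$$
z_\nu'=z_\nu\sum_{j>k,\ j\ne\nu}z_j(y_\nu-y_j)K_{\nu j}+O(\varepsilon/Y).
$$
Hence $z:=P^{-1}+\max_{\nu>k}z_\nu$ obeys $z'\le z^2$, and $1/z\ge c\Delta-C_1\ln\Delta$ on $J$. For large $\Delta$ it follows that
\be\label{bulk}
\max_{\nu>k}y_\nu\le C/\Delta\le\eta^2/2\qquad\text{on }J.
\ee

{\em Step 2: in case (II) the smallest of the three leading fields stays below $a'$.} On $[0,\tau_1]\cup J$ we have $y_\nu\le CP^{-4\kappa}$ for $\nu\ge4$. Let $\underline m=\min_{\mu\le3}|m_\mu|$. Since $r\ge\sqrt3\,\underline m$, we have $\min_{\mu\le3}|x_\mu|\le\underline m\,b(\sqrt3\,\underline m)$. Inequality (\ref{third}) of Appendix A now gives
$$
\frac{d\underline m}{dt}\le-\underline m+\psi\big(\underline m\,b(\sqrt3\,\underline m)\big)+CP^{-4\kappa}.
$$
Initially $\underline m\le\varepsilon$, and the sum of the first two terms is negative for $\underline m>M_3$. So $\underline m\le M_3+o(1)$ as $P\to\infty$. As $rb(r)$ is nondecreasing, $\min_{\mu\le3}|x_\mu|\le a+o(1)\le a'$.

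{\em Step 3: the leaders separate.} Work on $J$, as long as $w<1$ and $y_1\ge\eta/2$. Then $y_1$ is the largest weight. Whenever $y_1\le\eta$, all the kernels are positive and $y_1'\ge-C\varepsilon$. So $y_1$ never drops to $\eta/2$.

If $\nu\le k$ attains the maximum $w$, then $K_{1\nu}\ge c_0$. This follows from Lemma~\ref{positive}(i) in case (I), and from Lemma~\ref{positive}(iii) and Step 2 in case (II). By (\ref{ratio}),
$$
w'\le-\tfrac12c_0\eta\,w(1-w)+C\varepsilon .
$$
By (\ref{start}), the error term is negligible while $w\ge\eta/2$, and $\ln\frac{w}{1-w}$ then decreases at rate at least $c_0\eta/4$. Its initial value is at most $C\ln\Delta$. Thus $w$ stays below one, and for a suitable $C_1$, independent of $d_+$ and $A$, we have $w\le\eta$ at the end of $J$.

Together with (\ref{bulk}), this puts the orbit in $\mathcal C$. Lemma~\ref{settle}(b) concludes the proof.
\end{proof}

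It remains to compute the probability of a near tie. We say that a property of directions holds {\em robustly} if it holds for all unit vectors within $P^{-5}$ of $\mathbf g/|\mathbf g|$.

\begin{Lemma}\label{ties}
Fix $d_->0$ and $d_+\ge2$. For large $P$:
\begin{itemize}
\item[(a)] regularity holds robustly with probability at least $1-P^{-3+13\kappa}$;
\item[(b)] regularity and condition (I) hold robustly with probability at least $1-C\ell^4/P^2$;
\item[(c)] regularity and $d_3\le d_-$ hold robustly with probability at least $c\,\ell^4/P^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $X_1\ge X_2\ge\dots$ be the ordered values of $g_\mu^2/2$, and let $\Sigma$ be their sum. The tail $\phi(z)=\mathbb P(g_1^2/2>z)$ satisfies $ce^{-z}/\sqrt z\le\phi(z)\le e^{-z}$ for $z\ge1$. By Chernoff's bound and a union bound, with probability $1-O(P^{-3})$ we have
\be\label{good}
P/4\le\Sigma\le P,\qquad(1-\kappa)\ell\le X_4\le X_1\le4\ell,\qquad\#\{\nu:X_\nu>(1-2\kappa)\ell\}\le P^{3\kappa}.
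\ee
On this event the first two requirements of regularity, and $d_3\le P$, hold robustly. Moreover, moving the direction by $P^{-5}$ changes $d_2,d_3,d_4$ by at most $P^{-3}$.

The variables $-\ln\phi(X_\nu)$ are the order statistics of $P$ standard exponentials. So $G_\nu:=\ln\phi(X_\nu)-\ln\phi(X_1)$ has independent exponential increments, with rates $1,2,3,\dots$. In particular $(G_2,G_3)$ has density $2e^{G_2-2G_3}\le2$ on $\{0<G_2<G_3\}$, and $\mathbb P(G_\nu\le z)\le Cz^{\nu-1}$ for $\nu=2,3,4$.

Put $h=\ell^2/P$. Since $-\phi'/\phi\to1$ at infinity, on the event (\ref{good}) the gaps of $\mathbf g/|\mathbf g|$ satisfy
$$
c\,\frac{G_\nu}h\le d_\nu=\frac{\Sigma\,(X_1-X_\nu)}{X_1X_\nu}\le C\,\frac{G_\nu}h,\qquad\nu=2,3,4 .
$$
All the events below are intersected with (\ref{good}).

The events $\{d_2<2P^{-2}\}$ and $\{d_4<2P^{4\kappa}\}$ have probabilities $O(hP^{-2})$ and $O(h^3P^{12\kappa})$. This gives (a). Note that $P^{-3+13\kappa}=o(h^2)$.

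The event $\{d_3<2d_+\}$ has probability $O(h^2)$. The event $\{d_3\ge2d_+,\ d_2<4d_3^{-2}\}$ has probability at most $\int_{ch}^\infty Ch^3z^{-2}dz=O(h^2)$. This gives (b).

Finally, $d_3\le d_-/2$ whenever $G_3\le cd_-h$, and $\mathbb P(G_3\le cd_-h)\ge c'h^2$ with $c'>0$. Subtracting the exceptional probabilities, which are $o(h^2)$, gives (c).
\end{proof}

We can now state the main result.

\begin{Theorem}\label{main}
Consider a saturating network, and fix $0<\delta<M_3/2$ and $\zeta\in(0,1)$. There are constants $c,C,\gamma,P_0>0$ such that, whenever
$$
P_0\le P\le N^\gamma\qquad\text{and}\qquad C\Big(\ln N+\frac P{\ln P}\Big)\le t\le N,
$$
the following hold.
\begin{itemize}
\item[(a)] In all cases, $\mathcal E_{N,P}(t)\le C(\ln P)^4/P^2$.
\item[(b)] If $a>a_*$, then $\mathcal E_{N,P}(t)\ge c\,(\ln P)^4/P^2$. More precisely, with at least this probability $\mm(t)$ stays within $\delta$ of a mixture during the whole time window.
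\item[(c)] If $a<a_*$, then $\mathcal E_{N,P}(t)\le P^{-3+\zeta}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Choose $\gamma\le\gamma_0$ so small that $N^{-1/20}\le P^{-\max(A,5)}$ and $2N^{-1/100}\le P^{-3}$. Apply Proposition~\ref{reduction}. Part (a) follows from Lemma~\ref{ties}(b) and Proposition~\ref{escape}(I). Part (c) follows from Lemma~\ref{ties}(a) and Proposition~\ref{escape}(II). Part (b) follows from Lemma~\ref{ties}(c) and Proposition~\ref{trap}, since every mixture is at distance at least $\sqrt2M_3>2\delta$ from every pure state. In each case the orbit arrives by $\tau=CP/\ell$, hence by $t=C(\ln N+P/\ell)$ according to Remark~\ref{clock}.
\end{proof}

\begin{Remark}
The theorem covers the limit taken in \cite{ABN}, that is $N\to\infty$ at fixed $P$, for every $P\ge P_0$. The monotonicity of $rb(r)$ was used only for part (c).
\end{Remark}

To compare networks, define
$$
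\beta_*^{\rm(c)}:=\cosh^2a_*\approx2.175,\qquad\beta_*^{\rm(r)}:=\sqrt{\cosh^4a_*+3a_*^2}\approx2.716 .
$$
Let $M_*^{\rm(c)}\approx0.9711$ and $M_*^{\rm(r)}\approx0.9540$ be the retrieval overlaps of the classical and of the relativistic network at these respective values of $\beta$.

\begin{Corollary}\label{compare}
For small $\delta$, and in the range of $N,P,t$ given by Theorem~\ref{main} for the networks involved:
\begin{itemize}
\item[(i)] Every saturating network with $M>M_*^{\rm(c)}$ has failure probability of exact order $(\ln P)^4/P^2$.
\item[(ii)] The classical network has this order for $\beta>\beta_*^{\rm(c)}$, and the relativistic one for $\beta>\beta_*^{\rm(r)}$. Each has failure probability at most $P^{-3+\zeta}$ for $\beta$ strictly between $1$ and its threshold.
\item[(iii)] At equal $\beta\in(\beta_*^{\rm(c)},\beta_*^{\rm(r)})$, the classical network fails at least $P^{1-\zeta}$ times more often than the relativistic one. At equal retrieval overlap $M\in(M_*^{\rm(r)},M_*^{\rm(c)})$, the relativistic network fails at least $P^{1-\zeta}$ times more often than the classical one.
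\end{itemize}
\end{Corollary}

\begin{proof}
The gain at a mixture equals $a/\psi(a)$, which increases with $a$ and equals $\beta_*^{\rm(c)}$ at $a=a_*$. If $M>M_*^{\rm(c)}$, then $\sqrt3M_3<\sqrt3/2<M$, so
$$
b(\sqrt3M_3)\ge b(M)=\frac{\artanh M}M>\beta_*^{\rm(c)} .
$$
Thus $a>a_*$, which proves (i).

For the classical network $\beta=a/\psi(a)$. For the relativistic one $\beta^2=b^2+(rb)^2=(a/\psi(a))^2+3a^2$. Both expressions increase with $a$, which proves (ii). In both networks $M$ increases with $\beta$, so (iii) follows from (ii) after enlarging $P_0$.
\end{proof}

\section{A purely attractive network that escapes the bound}\label{sec:4}

We now show that Corollary~\ref{compare}(i) fails if the gain may increase. We choose the energy so that it almost cancels the entropy along the pure directions. The overlaps are then unable to grow until a single pattern has won.

\begin{Theorem}\label{example}
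Let $M\in(0,1)$ and $S_n(r):=\sum_{j=1}^nr^{2j-1}/(2j-1)$. For $n$ large enough, depending only on $M$, consider
\be
H_N(\boldsymbol\sigma|\bxi)=-N\sum_{j=1}^n\frac{(\mm^2)^j}{2j(2j-1)},\qquad\beta=\frac{\artanh M}{S_n(M)} .
\ee
Then $M$ is the only positive solution of $r=\tanh(rb(r))$. For every fixed $P$ and $\delta>0$ we have $\mathcal E_{N,P}(t)\to0$ as $N\to\infty$, uniformly for $(\ln N)^2\le t\le N$.
\end{Theorem}

\begin{proof}
Here $\rho=\beta S_n(r)$. We have $\beta>1$ and $\beta\to1$ as $n\to\infty$, so we may assume $\beta\le2$. The ratio $\artanh r/S_n(r)$ is strictly increasing on $(0,1)$. Hence $\tanh\rho-r$ is positive for $0<r<M$ and negative for $r>M$.

With $Z=\bxi\cdot\uu$, an $\varepsilon$-orbit satisfies $\dot r=-r+\E[Z\tanh\rho Z]+O(\varepsilon)$. The function
$$
\sqrt z\tanh\sqrt z=\sum_{j\ge1}\frac{2z}{z+(j-\frac12)^2\pi^2}
$$
is concave, so $\E[Z\tanh\rho Z]\le\tanh\rho$. For small $\varepsilon$ the orbit therefore stays in $r\le(1+M)/2$. We may thus use Lemmas \ref{positive} and \ref{settle} with $\bar\rho=2\artanh\frac{1+M}2$, and the resulting $\eta$ does not depend on $n$ or $P$.

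For $z\ge0$ we have $z-z^3/3\le\tanh z\le z-z^3/3+2z^5/15$. Also $\E Z^4=3-2\sum_\mu y_\mu^2$ and $\E Z^6\le15$. Hence
\be\label{deficit}
\E[Z\tanh\rho Z]\le\tanh\rho-\tfrac23\rho^3\big(1-\max_\mu y_\mu\big)+2\rho^5 .
\ee
Using (\ref{Kbounds}), fix $r_1\in(0,M)$, independent of $n$ and $P$, so small that $\rho\le2\artanh r_1$ implies $\rho^2\le\eta/12$ and $K_{\mu\nu}\ge1/3$ for all pairs. If $r=r_1$ and $\max_\mu y_\mu\le1-\eta/2$, then (\ref{deficit}) gives
$$
\dot r\le\tanh\rho-r_1-\eta\rho^3/6+O(\varepsilon).
$$
As $n\to\infty$, $\rho=\beta S_n(r_1)$ tends to $\artanh r_1$. We fix $n$ so large that the right-hand side is negative for small $\varepsilon$. The orbit then cannot cross the sphere $r=r_1$ before some weight reaches $1-\eta/2$.

Now fix $P$ and apply Proposition~\ref{reduction}. With probability tending to one, $w_\nu(0)\le1-1/\ln N$ for all $\nu\ge2$. Until some weight reaches $1-\eta/2$, equation (\ref{ratio}) gives
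$$
w_\nu'\le-\frac{w_\nu(1-w_\nu)}{3P}+CP\varepsilon .
$$
So $y_1$ remains the largest weight and reaches $1-\eta/2$ within a $\tau$-time of order $\ln\ln N$ at most. At that moment the orbit is in $\mathcal C$. Lemma~\ref{settle}(b) and Remark~\ref{clock} complete the proof.
\end{proof}

\section{Conclusions and outlooks}\label{sec:5}

At low load and for many patterns, Corollary~\ref{compare} confirms that the relativistic network can beat the classical one at equal noise, and it identifies the reason. The square root lowers the gain, and so acts as additional noise. A pure state has a larger radius than a mixture, so it receives more of this noise. When the two networks are compared at equal retrieval overlap, the advantage is reversed between $M_*^{\rm(r)}$ and $M_*^{\rm(c)}$. Above $M_*^{\rm(c)}$, no saturating cost function improves on the order $(\ln P)^4/P^2$. Attractive terms can remove the failures altogether as $N\to\infty$ at fixed $P$.
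\newline
Our results have limits. The constants $\gamma$ and $P_0$ are not explicit, so Theorem~\ref{main} does not address the values $N=400$, $P=3$ simulated in \cite{ABN}. We do not treat zero noise, and at $a=a_*$ we prove only the upper bound. It would also be interesting to know whether $P^2\mathcal E_{N,P}/(\ln P)^4$ converges, and how its limit depends on $F$.

\section*{Appendix A: positivity of the kernel}

Let $G$ be a standard Gaussian variable. Put $p_s(z)=\E\,p(z+sG)$ and $\tanh_s(z)=\E\tanh(z+sG)$. We have $|\cos z-e^{-z^2/2}|\le z^4/8$. So a set $I$ of spectator coordinates may be replaced by $sG$, with $s^2=\sum_Ix_j^2$, at the price of an error $O(\max_Iy_j)$ in $q_\mu$ and in $K_{\mu\nu}$. This replaces $p$ by $p_s$ and preserves (\ref{kernel}). The new kernel $K^s$ is a continuous function of $s$ and of the remaining coordinates. By compactness, Lemma~\ref{positive} follows once we show $K^s>0$ in each limiting configuration. We may take all coordinates nonnegative.

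The logistic density is a Gaussian scale mixture \cite{Stefanski}. Indeed,
$$
p(z)=\prod_{j\ge1}\Big(1+\frac{z^2}{(j-\frac12)^2\pi^2}\Big)^{-2}=\E\,e^{-\Theta z^2},
$$
where $\Theta>0$ is a sum of independent Gamma variables. Hence $p_s$ too is a positive mixture of the functions $e^{-\theta z^2}$ with $\theta>0$. In particular $p_s'(z)<0$ for $z>0$, and $p_s''(0)<0$. We shall also use
\be\label{addition}
\frac{\tanh(x+z)+\tanh(x-z)}2=\frac{\sinh2x}{\cosh2x+\cosh2z}.
\ee

\begin{proof}[Proof of Lemma~\ref{positive}(i)]
Only $x_\mu\ge x_\nu$ remain. With $U'$ an independent copy of $U$,
$$
K^s=\int_0^1z^2\,\E\big[-p_s''(zx_\mu U+zx_\nu U')\big]dz .
$$
If $x_\mu=0$, this equals $-p_s''(0)/3>0$. Otherwise the average over $U$ equals
$$
-\frac{p_s'(zx_\mu+zx_\nu U')+p_s'(zx_\mu-zx_\nu U')}{2zx_\mu},
$$
which is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{positive}(ii)]
Up to an error $O(\Omega)$, we may take $x_1=x_2=x_3=x$ and $x_\nu=0$. The case $x=0$ is covered by (i). The variable $|U+\xi^2+\xi^3|$ has density $1/2$ on $[0,1]$ and $1/4$ on $[1,3]$. So, for $x>0$,
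$$
4x^2K^s=4(q_1-q_0)=\mathcal L[p_s(x\,\cdot)],\qquad\mathcal L[f]:=\int_0^3f+\int_0^1f-f(3)-3f(1).
$$
For $f(z)=(v^2-z^2)_+$, direct integration gives
$$
\mathcal L[f]=\begin{cases}\frac43v^3,&0\le v\le1,\\[2pt] \frac23(v-2)^2(v+1),&1\le v\le3,\\[2pt] \frac83,&v\ge3.\end{cases}
$$
This is positive except at $v=0$ and $v=2$. Since $e^{-\theta z^2}=2\theta^2\int_0^\infty(v^2-z^2)_+\,ve^{-\theta v^2}dv$, the functional $\mathcal L$ is positive on every such Gaussian, and hence on $p_s(x\,\cdot)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{positive}(iii)]
Let $x_1\ge x_2\ge x_3=x$ with $x<a_*$. The case $x=0$ is covered by (i), so let $x>0$. Put
$$
v_\pm=x_1\pm x_2,\qquad R(v)=\frac{\tanh_s(v+x)+\tanh_s(v-x)}{2v},\qquad R(0)=p_s(x).
$$
Then $x_1q_1\pm x_2q_2=v_\pm R(v_\pm)$, which gives
\be\label{KR}
K^s_{12}=\frac{2\,[R(v_-)-R(v_+)]}{v_+^2-v_-^2}.
\ee
By continuity this holds also for $v_-=0$.

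First, $R$ is unimodal on $[0,\infty)$. Fix $\vartheta>0$. For $s=0$, by (\ref{addition}), $vR(v)-\vartheta v$ has the sign of $\sinh2v-\vartheta v(\cosh2v+\cosh2x)$. For odd $j\ge3$, the coefficient of $v^j$ in this function is $2^{j-1}(2-\vartheta j)/j!$. Including the linear term, the coefficients change sign at most twice. By Descartes' rule, the odd function $vR(v)-\vartheta v$ changes sign at most five times on $\mathbb R$.

Convolution with a Gaussian does not increase the number of sign changes \cite{Karlin}, and it fixes linear functions. So, for every $s$, the function $R-\vartheta$ changes sign at most twice on $(0,\infty)$. It is negative at infinity, so the pattern $+,-,+$ is excluded. As $R$ is positive, analytic and nonconstant, it is strictly increasing up to some point, possibly $0$, and strictly decreasing afterwards.

Second, $R(0)>R(2x)$. We have $R(0)-R(2x)=\E\chi(sG)$, where
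$$
\chi(z)=\frac{p(x+z)+p(x-z)}2-\frac1{8x}\sum_{j\in\{1,3\}}\big[\tanh(jx+z)+\tanh(jx-z)\big].
$$
This function is even, its integral is $2-(4x+12x)/(8x)=0$, and $\chi(0)>0$ by (\ref{astar}). In terms of $X=\cosh2z$,
$$
\chi=\frac{2(1+X\cosh2x)}{(X+\cosh2x)^2}-\frac1{4x}\Big[\frac{\sinh2x}{X+\cosh2x}+\frac{\sinh6x}{X+\cosh6x}\Big].
$$
Over the common denominator, the numerator is a quadratic in $X$ with leading coefficient $2\cosh2x\,\big(1-\frac{\sinh4x}{4x}\big)<0$. So there is $z_0>0$ such that $\chi>0$ for $|z|<z_0$ and $\chi<0$ for $|z|>z_0$. If $s>0$ and $\varphi_s$ is the density of $sG$, then
$$
\E\chi(sG)=\int\chi(z)\,[\varphi_s(z)-\varphi_s(z_0)]\,dz>0 .
$$
For $s=0$ the claim is $\chi(0)>0$.

Together, the two facts show that $R>R(2x)$ on $[0,2x)$ and that $R$ is strictly decreasing on $[2x,\infty)$. Since $v_+\ge2x$ and $v_-<v_+$, the right-hand side of (\ref{KR}) is positive.
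\end{proof}

Finally, we prove the inequality used in Proposition~\ref{escape}: if $x_1,x_2\ge x_3\ge0$, then
\be\label{third}
\E[\xi^3\tanh(\bxi\cdot\xx)]\le\psi(x_3)+C\max_{\nu\ge4}y_\nu .
\ee
The function $\bar p(z)=\E\,p_s(z+x_3U)$ is even and nonincreasing in $|z|$. After the Gaussian replacement, the left-hand side of (\ref{third}) becomes
$$
\frac{x_3}2\big[\bar p(x_1+x_2)+\bar p(x_1-x_2)\big]\le\frac{x_3}2\big[\bar p(2x_3)+\bar p(0)\big]=\frac{\tanh_s(3x_3)+\tanh_s(x_3)}4 .
$$
By (\ref{addition}), $\tanh_s\le\tanh$ on $[0,\infty)$, and (\ref{third}) follows.

\section*{Appendix B: from the Glauber dynamics to the flow}

We prove Proposition~\ref{reduction}. Write $X\lesssim Y$ for $X\le(P\ln N)^CY$. For small $\gamma_0$, these prefactors are below any prescribed positive power of $N$.

We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pollard}. Let $\mathbf X_i$ be finitely many independent centered vectors in $\mathbb R^P$, let $z>0$, and put $\Gamma=Pz^{-3}\sum_i\E|\mathbf X_i|^3$. On an extended probability space there is a centered Gaussian vector with the covariance of $\sum_i\mathbf X_i$, whose distance from that sum exceeds $3z$ with probability at most $C\Gamma(1+|\ln\Gamma|/P)$.

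{\em The drift.} Each entry of the matrix $N^{-1}\sum_i\bxi_i\bxi_i^{T}p(\bxi_i\cdot\xx)$ is an average of independent bounded variables and is $\sqrt P$-Lipschitz in $\xx$. Apply Hoeffding's inequality on a net of mesh $1/N$. With probability $1-O(1/N)$, the distance of this matrix from its mean is $\lesssim N^{-1/2}$, uniformly for $|\xx|\le\max_{r\le2}rb(r)$. Taking $\xx=0$ shows that $|\mm|\le\sqrt2$ in every configuration. Integrating from $0$ to $\xx$ gives
$$
\Big|N^{-1}\sum_i\bxi_i\tanh(\bxi_i\cdot\xx)-\E[\bxi\tanh(\bxi\cdot\xx)]\Big|\lesssim N^{-1/2}|\xx| .
$$
Let $\theta_i$ be the conditional mean of $\sigma_i$ after an update. By the mean value theorem, $\theta_i=\tanh(\bxi_i\cdot\xx)+O(P/N)$ with $\xx=b(|\mm|)\mm$. The processes
$$
L_i(t)=\sigma_i(t)-\sigma_i(0)-\int_0^t(\theta_i-\sigma_i)\,ds
$$
are martingales. With $\mathbf L=N^{-1}\sum_i\bxi_iL_i$ we obtain
\be\label{sde}
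d\mm=(\VV(\mm)+\mathbf f)\,dt+d\mathbf L,\qquad|\mathbf f|\lesssim N^{-1/2}|\mm|+N^{-1}.
\ee

{\em The noise.} Each coordinate of $\mathbf L$ has jumps at most $2/N$, and its predictable quadratic variation grows at rate at most $4/N$. Apply Bernstein's inequality for martingales and a union bound. With probability $1-O(1/N)$, the oscillation of $\mathbf L$ on every unit interval of $[0,N]$ is $\lesssim N^{-1/2}$, and by Hoeffding's inequality so is $|\mm(0)|$. Define
$$
\mathbf Z(t)=\int_0^te^{-(t-s)}d\mathbf L(s),\qquad\mathbf W(t)=\mm(0)+\int_0^te^{-\lambda s}d\mathbf L(s).
$$
Integration by parts on unit intervals gives $|\mathbf Z|+|\mathbf W|\lesssim N^{-1/2}$ on $[0,N]$. By (\ref{sde}), the path $\tilde\mm=\mm-\mathbf Z$ is absolutely continuous, and
\be\label{pseudo}
|\tilde\mm-\mm|+\Big|\frac{d\tilde\mm}{dt}-\VV(\tilde\mm)\Big|\lesssim N^{-1/2}.
\ee

{\em The linear stage.} By (\ref{sde}),
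$$
e^{-\lambda t}\mm(t)-\mathbf W(t)=\int_0^te^{-\lambda s}\big(O(|\mm|^3)+\mathbf f\big)ds .
$$
As long as this continuous function has norm at most $N^{-1/2}$, we have $|\mm(s)|\lesssim N^{-1/2}e^{\lambda s}$. Since $e^{\lambda t_1}=N^{2/5}$, the integral is then $\lesssim N^{-7/10}$ for $t\le t_1$. So the condition persists up to $t_1$, and
\be\label{linear}
|\mm(s)|\lesssim N^{-1/2}e^{\lambda s}\quad(s\le t_1),\qquad\big|N^{1/10}\mm(t_1)-\sqrt N\,\mathbf W(t_1)\big|\lesssim N^{-1/5}.
\ee

{\em The Gaussian vector.} Run a second system $\boldsymbol\sigma^0$ with $\theta_i\equiv0$, using the same initial state, clocks and uniform update variables. Define $L_i^0$ and $\mathbf W^0$ accordingly. By (\ref{linear}), and since the exceptional events have probability $O(1/N)$, we have $\E|\theta_i(s)|\lesssim N^{-1/2}e^{\lambda s}$ for $s\le t_1$.

An update leaves the two spins different with probability $|\theta_i|/2$. So the same bound holds for $\mathbb P(\sigma_i(s)\ne\sigma_i^0(s))$. The martingales $L_i-L_i^0$ are orthogonal, and they jump only when the two spins differ before or after an update. Hence
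$$
N\,\E|\mathbf W(t_1)-\mathbf W^0(t_1)|^2\lesssim\int_0^{t_1}e^{-2\lambda s}N^{-1/2}e^{\lambda s}ds\lesssim N^{-1/2}.
$$
By Markov's inequality, $\sqrt N|\mathbf W(t_1)-\mathbf W^0(t_1)|\le N^{-1/5}$ except with probability $\lesssim N^{-1/10}$.

Now $\sqrt N\,\mathbf W^0(t_1)=N^{-1/2}\sum_i\bxi_iQ_i$, where
$$
Q_i=\sigma_i(0)+\int_0^{t_1}e^{-\lambda s}dL_i^0=e^{-\lambda t_1}\sigma_i^0(t_1)+(1+\lambda)\int_0^{t_1}e^{-\lambda s}\sigma_i^0(s)\,ds .
$$
The $Q_i$ are independent, identically distributed, independent of the patterns, centered, and bounded by $2+1/\lambda$. Their variance $v^2$ is at least one. We apply Yurinskii's coupling with $z=N^{-1/8}$, so that $\Gamma\lesssim N^{-1/8}$. It yields a standard Gaussian vector $\mathbf g$ such that
$$
\big|N^{1/10}\tilde\mm(t_1)-v\,\mathbf g\big|\lesssim N^{-1/8},
$$
outside an event of total probability $\lesssim N^{-1/10}$.

Finally, $|\mathbf g|\ge N^{-1/100}$ except with probability at most $N^{-1/100}$. In that case $\frac12N^{-11/100}\le|\tilde\mm(t_1)|\le\varepsilon$, and the direction of $\tilde\mm(t_1)$ is within $\varepsilon$ of $\mathbf g/|\mathbf g|$. As long as $|\tilde\mm|\ge\frac14N^{-11/100}$, the error in (\ref{pseudo}) is at most $\varepsilon|\tilde\mm|^3$. By Remark~\ref{clock}, the radius then increases whenever it is below $r_0$, so this condition never fails. Thus $\tilde\mm$ is the required $\varepsilon$-orbit on $[t_1,N]$. \hfill$\square$

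\begin{Remark}
The selection of the largest coordinate by a cubic drift, and the use of ratios such as (\ref{ratio}), are familiar from independent component analysis and dictionary learning \cite{LWL,GBW}. The failure probability requires in addition the two-sided estimate (\ref{conserved}), and parts (ii) and (iii) of Lemma~\ref{positive}, which apply where the cubic approximation is no longer valid.
\end{Remark}

\end{document}
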